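# Censoring Can Speed Up Deconvolution when the Error Is Independent of the Censoring Indicator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu, Sun, Wang and Khakurel study right censored observations of $X=Z+E$ under two hypotheses: the censoring time is independent of $X$, and the error is independent of $Z$ and the censoring indicator $\delta$ jointly. We find the pointwise minimax rate for the density of $Z$ in this model, with unknown censoring law, for Gamma, Laplace and similar errors of order $\beta$. The density has Hölder smoothness $s\ge1$, and $m(y)=P(\delta=1\mid Z=y)$ has smoothness $r\ge s$. At the point of estimation we impose positivity conditions and require $m$ to be separated from the censoring survival function.

If $m$ is known, the rate is $n^{-s/(2s+2\beta-1)}$ for $\beta>1/2$, $(\log n/n)^{1/2}$ for $\beta=1/2$, and $n^{-1/2}$ for $\beta<1/2$. If $m$ is unknown, the term $n^{-r/(2r+2\beta+1)}$ is added. Thus, whenever $r>s$, the censored sample gives a faster rate than an uncensored sample of $X$. If $\beta<1$ and $m$ is known, it gives a faster rate than a sample of $Z$ itself. For supersmooth errors with all moments, the usual logarithmic rate cannot be improved.

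**Keywords** Deconvolution · Censored data · Minimax lower bound · Kernel density · Asymptotic normality

## 1 Introduction

Suppose that a real variable $Z$ with unknown density $f$ can be recorded only as

$$X=Z+E,\tag{1}$$

where the error $E$ has a known density $f_E$ and characteristic function $\varphi$. Suppose also that $X$ is right censored by a variable $C$. The data are $n$ independent copies $(W_j,\delta_j)$ of $W=\min(X,C)$ and $\delta=I(X\le C)$.

Motivated by data on age at menopause and duration of breastfeeding, Zhu et al. [13] proposed an inverse-probability-of-censoring weighted kernel estimator of $f$ and studied its limit distribution. Their hypotheses are

$$C\text{ is independent of }X,\tag{2}$$

$$E\text{ is independent of }(Z,\delta).\tag{3}$$

They state the independence of $E$ and $\delta$ in their Sect. 2 and use the joint form (3) in their equation (29). Each hypothesis is familiar separately. The first underlies the Kaplan–Meier estimator. The second holds in the model of Comte et al. [1], where one error shifts both the lifetime and the censoring time.

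When $|\varphi(t)|$ decays like $|t|^{-\beta}$, the standard deviation obtained in [13] has order $(nh^{2\beta+1})^{-1/2}$ at bandwidth $h$. For a density of smoothness $s$ this leads to the rate $n^{-s/(2s+2\beta+1)}$; see also Khakurel [9] for mean squared error bounds. Fan [5] proved that this rate is optimal without censoring, so one would expect no room for improvement.

Our first aim is to show that there is room. Write

$$m(y)=P(\delta=1\mid Z=y),\qquad S(x)=P(C>x),\qquad u=f*f_E.$$

Together, (2) and (3) force $S(x)=\mathbb E[m(Z)\mid X=x]$, so the censoring times carry information about $f$. For standard exponential errors, for instance, differentiation gives

$$f(z)=\frac{g(z)u(z)}{S(z)-m(z)},\qquad g=-S',$$

wherever $u(z)>0$ and $S(z)\ne m(z)$. The right side contains the densities of $C$ and $X$, but no derivative of either. For Gamma, Laplace and similar errors we construct an estimator that removes one order of ill-posedness in this way. If $m$ is known and at least as smooth as $f$, if $s\ge1$, and if conditions (9) and (10) below hold at $z$, its rate is

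$$\rho_n=\begin{cases}n^{-s/(2s+2\beta-1)},&\beta>1/2,\\ (\log n/n)^{1/2},&\beta=1/2,\\ n^{-1/2},&\beta<1/2.\end{cases}\tag{4}$$

If $m$ is unknown and has smoothness $r\ge s$, the rate is $\rho_n+n^{-r/(2r+2\beta+1)}$.

Our second aim is to prove that these rates are minimax. In particular, on our class the rate of [13] is optimal exactly when $r=s$ and $m$ is unknown. We also show that the gain disappears for symmetric errors if $S(z)=m(z)$ is allowed, and for supersmooth errors with all moments.

The closest earlier phenomenon that we know is due to Csörgő and Faraway [2]. In the proportional hazards model of censoring, a censored sample can estimate a distribution function better than a complete one, by a constant factor. Here the rate itself changes. The three regimes in (4) resemble those found by Hall and Lahiri [8] and Dattner et al. [3] for deconvolving a distribution function.

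The model (2)–(3) differs from the one in which $C$ is independent of the pair $(Z,E)$, and we make no claim about the latter. In that model $P(\delta=1\mid E=e)\to0$ as $e\to\infty$, so (3) would force $P(\delta=1)=0$ for errors unbounded above. Since $S$ is tied to $f$, we treat it as unknown. We do not require $Z\ge0$: the upper bounds cover that case, but the lower bounds use densities on the whole line.

Sect. 2 constructs the estimator, Sect. 3 contains the theorems and proofs, and Sect. 4 gives examples.

## 2 Non-parametric Estimator

We begin by describing the laws that the model allows.

**Proposition 2.1** *Let $f$ be a density, $m$ a measurable function with values in $[0,1]$, and $S$ a continuous survival function. They arise from a triple $(Z,E,C)$ satisfying (2) and (3) if and only if*

$$Su=(mf)*f_E\quad\text{almost everywhere}.\tag{5}$$

*Proof of Proposition 2.1* The subdensity of $X$ on $\{\delta=1\}$ equals the left side of (5) by (2), and the right side by (3).

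Conversely, draw $(Z,\delta)$ according to $f$ and $m$, draw $E$ independently, and put $X=Z+E$. By (5), $P(\delta=1\mid X)=S(X)$. Now draw $C$ from the law with survival function $S$, conditioned on $[X,\infty)$ if $\delta=1$ and on $(-\infty,X)$ if $\delta=0$. Almost surely the conditioning set has positive probability. Then $\delta=I(X\le C)$, and given $X$ alone, $C$ has survival function $S$. ∎

For a kernel $K$, put $K_h=h^{-1}K(\cdot/h)$ and $\varphi_K(t)=\int e^{itx}K(x)\,dx$. The deconvolution kernel of Stefanski and Carroll [11] at the point $z$ is

$$k_h(x)=\frac1{2\pi}\int e^{-it(z-x)}\frac{\varphi_K(ht)}{\varphi(t)}\,dt.\tag{6}$$

It satisfies $\mathbb E\,k_h(y+E)=K_h(z-y)$. Let $Y(t)=\#\{j:W_j\ge t\}$, and let

$$\hat S(t)=\prod_{j:\,W_j\le t,\ \delta_j=0}\Big(1-\frac1{Y(W_j)}\Big)$$

be the Kaplan–Meier estimator of $S$. Define

$$A_h(K)=\frac1n\sum_{j=1}^n\frac{\delta_jk_h(W_j)}{\hat S(W_j-)},\qquad B_h(K)=\frac1n\sum_{j=1}^n\delta_jk_h(W_j).\tag{7}$$

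The statistic $A_h(K)$ is the estimator of [13] with estimated weights, and it estimates $f(z)$. By (3), $B_h(K)$ has mean $K_h*(mf)(z)$. The moment calculations in [13] set the weights equal to one, which replaces the first statistic by the second. This is why the corollaries there are centered at $P(\delta=1)f_{Z\mid\delta=1}(z)=m(z)f(z)$. We use no result of [13], but the distinction between the two statistics is our starting point.

Since $k_h$ concentrates near $z$, the leading random errors of $\hat S(z)A_h(K)$ and $B_h(K)$ agree, while their targets differ by $(S(z)-m(z))f(z)$. Given an estimator $\hat m$ of $m(z)$, we therefore set

$$\hat f(z)=\frac{\hat S(z)A_h(K)-B_h(K)}{\hat S(z)-\hat m}.\tag{8}$$

We truncate (8) to $[0,2L]$, where $L$ is the bound on $f$ in Sect. 3, and set it to zero if the denominator vanishes. Subtracting a correlated statistic from a weighted estimator is in the spirit of Robins and Rotnitzky [10].

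If $m$ is known, take $\hat m=m(z)$. Otherwise, estimating $m$ is an errors-in-variables regression problem (Fan and Truong [6]), and we use a censored version of the local polynomial estimator of Delaigle et al. [4]. Fix a nonzero smooth function $K^{[0]}\ge0$ supported in $[0,1]$, and put $K^{[i]}(x)=x^iK^{[0]}(x)$. For a bandwidth $b$ and $0\le i,j<\lceil r\rceil$, let

$$\hat\Gamma_{ij}=A_b(K^{[i+j]}),\qquad \hat\gamma_i=B_b(K^{[i]}).$$

Define $\hat m_b$ as the zeroth coordinate of $\hat\Gamma^{-1}\hat\gamma$, truncated to $[0,1]$, and as zero if $\hat\Gamma$ is singular.

## 3 Main Theorems

Write $\langle x\rangle=1+|x|$. The error is assumed to satisfy one of the following conditions.

**Assumption 3.1**

(i) *Ordinary smooth case.* For some $\beta>0$ and every $j\ge0$,
$$|\varphi(t)|\gtrsim\langle t\rangle^{-\beta},\qquad|\varphi^{(j)}(t)|\lesssim_j\langle t\rangle^{-\beta-j}.$$
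Moreover, $1/\varphi$ extends continuously to the closed upper half-plane, holomorphically in its interior and with polynomial growth.

(ii) *Supersmooth case.* All moments of $E$ are finite, $\varphi$ has no zeros, and for some $\beta,\gamma_1,\gamma_2>0$ and all large $|t|$,
$$e^{-\gamma_1|t|^\beta}\le|\varphi(t)|\le e^{-\gamma_2|t|^\beta}.$$

Case (i) includes Gamma laws of every shape $\beta$, Laplace laws ($\beta=2$), and their finite convolutions. It implies that all moments are finite, because $\varphi$ is smooth. Case (ii) includes normal laws.

For $\ell=\lceil s\rceil-1$, let $\|f\|_{(s)}$ be $\max_{j\le\ell}\|f^{(j)}\|_\infty$ plus the Hölder seminorm of $f^{(\ell)}$ of order $s-\ell$. Fix $z$, $r\ge s\ge1$ and $L,\eta>0$. Let $\mathcal P^\circ$ consist of the laws of $(Z,E,C)$ that satisfy (2) and (3), have continuous $S$, and obey

$$\|f\|_{(s)}\le L,\qquad\|m\|_{(r)}\le L,\qquad\min\{f(z),u(z),m(z),P(W\ge z)\}\ge\eta.\tag{9}$$

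Let $\mathcal P$ be the subclass on which

$$|S(z)-m(z)|\ge\eta.\tag{10}$$

The minimax risk is

$$R_n(\mathcal P)=\inf_T\sup_{P\in\mathcal P}\big(\mathbb E|T-f(z)|^2\big)^{1/2},$$

where $T$ ranges over functions of the data. We write $R_n^m$ when $T$ may also depend on the function $m$. Implicit constants depend only on $f_E$, the kernels and the parameters of the class. In all proofs we translate $Z$ and $C$ so that $z=0$.

### 3.1 Case I: Ordinary Smooth Errors

**Assumption 3.2** $K$ is infinitely differentiable on $\mathbb R$ and supported in $[0,1]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j<\lceil s\rceil$.

For $0<h\le1/2$, put

$$v(h)=\int_0^1(h+x)^{-2\beta}dx.$$

This has order $h^{1-2\beta}$, $\log(1/h)$ or $1$ according as $\beta>1/2$, $\beta=1/2$ or $\beta<1/2$.

**Theorem 3.1** *Suppose that Assumptions 3.1(i) and 3.2 hold and that $n$ is large. Uniformly over $P\in\mathcal P$, $1/n\le h\le1/2$ and estimators $\hat m$,*

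$$\mathbb E\big(\hat f(z)-f(z)\big)^2\lesssim h^{2s}+\frac{v(h)}n+\mathbb E\big(\hat m-m(z)\big)^2.\tag{11}$$

*For $1/n\le b\le\eta/(2L)$,*

$$\mathbb E\big(\hat m_b-m(z)\big)^2\lesssim b^{2r}+\frac1{nb^{2\beta+1}}.\tag{12}$$

The proof needs two lemmas. In both, Assumption 3.1(i) holds and $K$ is any smooth function supported in $[0,1]$.

**Lemma 3.1** *For $0<h\le1$, we have $k_h(x)=0$ when $x\ge0$, and $|k_h(x)|\lesssim(h+|x|)^{-\beta-1}$ for all $x$.*

*Proof of Lemma 3.1* Put $\phi_h(t)=\varphi_K(ht)/\varphi(t)$. In the upper half-plane, $\phi_h$ decays faster than every power of $|t|$, and $|e^{itx}|\le1$ for $x\ge0$. Closing the contour in (6) proves the first claim.

On the real line, Assumption 3.1(i) and the inequality $h\langle t\rangle\le\langle ht\rangle$ give
$$|\phi_h^{(j)}(t)|\lesssim_{j,N}\langle t\rangle^{\beta-j}\langle ht\rangle^{-N}.$$
Direct integration yields $|k_h|\lesssim h^{-\beta-1}$. Fix an integer $j>\beta+1$. For $|x|>1$, integrating by parts $j$ times yields $|k_h(x)|\lesssim|x|^{-j}$.

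For $h<|x|\le1$, split the integral with a smooth cutoff at $|t|\asymp1/|x|$. The inner part is $O(|x|^{-\beta-1})$. After $j$ integrations by parts, the outer part is at most a constant times $|x|^{-j}\int_{1/|x|}^\infty t^{\beta-j}dt$, which has the same order. ∎

Let $\Lambda=-\log S$, $\bar H(t)=P(W\ge t)$ and $q(t)=\int_{-\infty}^tk_hu$. Put

$$D=\hat S(0)A_h(K)-B_h(K),\qquad\theta=K_h*\big((S(0)-m)f\big)(0),$$

$$M_j(t)=I(W_j\le t,\delta_j=0)-\Lambda(t\wedge W_j),$$

$$\xi_j=\delta_jk_h(W_j)\Big(\frac{S(0)}{S(W_j)}-1\Big)-\theta,\qquad\zeta_j=-S(0)\int_{-\infty}^0\frac q{\bar H}\,dM_j.$$

Finally, let $\Omega=\{Y(0)\ge n\eta/2,\ \hat S(0)\ge\eta/2\}$.

**Lemma 3.2** *The following hold for large $n$, uniformly over $P\in\mathcal P^\circ$ and $1/n\le h\le1/2$.*

(a) $\mathbb E(\hat S(0)-S(0))^2+P(\Omega^c)\lesssim1/n$.

(b) *The variables $\xi_j,\zeta_j$ are centered, $\mathbb E\xi_j^2+\mathbb E\zeta_j^2\lesssim v(h)$, and*
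$$D-\theta=\frac1n\sum_{j=1}^n(\xi_j+\zeta_j)+\mathcal R,\qquad\mathbb E\,\mathcal R^2I_\Omega\lesssim\frac{h^{-2\beta}}{n^2}\lesssim\frac1{nh}\cdot\frac{v(h)}n.$$

(c) $\mathbb E\big(A_h(K)-K_h*f(0)\big)^2I_\Omega+\operatorname{Var}B_h(K)\lesssim1/(nh^{2\beta+1})$.

*Proof of Lemma 3.2* Since $f$ and $mf$ are Lipschitz, $u$ and $(mf)*f_E$ have bounded continuous derivatives. Also $u\le L$ everywhere, and $u\ge\eta/2$ on $[-x_0,x_0]$, where $x_0=\eta/(2L)$. By (5), $g=-S'$ is continuous and uniformly bounded on that interval. On $(-\infty,0]$ we have $S\ge\bar H\ge\eta$. Hence, for $x\le0$ and every nonincreasing $\phi\ge0$,

$$|S(x)-S(0)|\lesssim|x|\wedge1,\qquad\int_{-\infty}^0\phi(|t|)\,d\Lambda(t)\lesssim\int_0^1\phi(x)\,dx.\tag{13}$$

We use the standard counting process calculus [7, Chaps. 1–3]. By (2), the $M_j$ are orthogonal martingales for the filtration of the observations, with predictable variation $\Lambda(t\wedge W_j)$. Their sum $M$ therefore has predictable variation $\int Y\,d\Lambda$. The process $J(t)=I(Y(t)\ge n\eta/2)$ is predictable and nonincreasing. Hoeffding's inequality gives $P(J(0)=0)\le e^{-n\eta^2/2}$.

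(a) On $\{J(t)=1\}$, the product rule gives

$$\frac{\hat S(t)}{S(t)}=1-\int_{-\infty}^t\frac{\hat S_-}S\,\frac JY\,dM.\tag{14}$$

At $t=0$ the integral has second moment $O(1/n)$. This and Chebyshev's inequality prove (a).

(b) Let $A(t)$ be the sum defining $A_h(K)$, restricted to $W_j\le t$. Let $U(t)$ be the same sum with $S$ in place of $\hat S$. By (2), $\mathbb EU(t)=q(t)$, and $q(0)=K_h*f(0)$. Thus $\xi_j$ is centered. So is the martingale integral $\zeta_j$. Lemma 3.1 gives

$$|q(t)|\lesssim(h+|t|)^{-\beta},\qquad\operatorname{Var}U(t)\lesssim n^{-1}(h+|t|)^{-2\beta-1}.\tag{15}$$

By (13),
$$\mathbb E\xi_j^2\lesssim\int_0^\infty\frac{(x\wedge1)^2\,dx}{(h+x)^{2\beta+2}}\lesssim v(h),\qquad\mathbb E\zeta_j^2=S(0)^2\int_{-\infty}^0\frac{q^2}{\bar H}\,d\Lambda\lesssim v(h).$$

Put $Q(t)=\hat S(t)A(t)/S(t)$. This process is adapted and bounded by $\|k_h\|_\infty/\eta$ for $t\le0$. Almost surely, $A$ and $\hat S$ have no common jumps. So (14) and the product rule show that, on $\{J(t)=1\}$,

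$$Q(t)=U(t)-\int_{-\infty}^tQ_-\frac JY\,dM.\tag{16}$$

Let $V=\int_{-\infty}^0\mathbb E[J(Q-q)^2]\,d\Lambda$, which is finite. By (16) and the martingale isometry,
$$\mathbb E\big[J(t)(Q(t)-q(t))^2\big]\lesssim\operatorname{Var}U(t)+n^{-1}\big(V+v(h)\big).$$
Integrate against $d\Lambda$, using (13), (15) and $v(h)\le h^{-2\beta}$. For large $n$ the term $V/n$ can be absorbed on the left, and we obtain $V\lesssim n^{-1}h^{-2\beta}$.

Now $D=S(0)Q(0)-B_h(K)$, while $S(0)U(0)-B_h(K)=\theta+n^{-1}\sum_j\xi_j$. Hence, on $\Omega$,
$$\mathcal R=-S(0)\int_{-\infty}^0J\Big\{\frac{Q_--q}Y+q\Big(\frac1Y-\frac1{n\bar H}\Big)\Big\}dM.$$
Since $\mathbb E(Y-n\bar H)^2\le n$, this integral has second moment at most a constant times $V/n+v(h)/n^2\lesssim n^{-2}h^{-2\beta}$. The last inequality in (b) follows from $v(h)\gtrsim h^{1-2\beta}$.

(c) Lemma 3.1 gives $\operatorname{Var}B_h(K)\le n^{-1}\int k_h^2u\lesssim1/(nh^{2\beta+1})$. The other bound follows from (a), (b) and the identity
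$$\hat S(0)\big(A_h(K)-K_h*f(0)\big)=(D-\theta)+\big(B_h(K)-\mathbb EB_h(K)\big)-\big(\hat S(0)-S(0)\big)K_h*f(0).\qquad∎$$

*Proof of Theorem 3.1* The function $(S(0)-m)f$ has bounded Hölder norm of order $s$. Taylor's formula and Assumption 3.2 give

$$\theta=(S(0)-m(0))f(0)+O(h^s).\tag{17}$$

Consider the part of $\Omega$ on which $|\hat S(0)-S(0)|+|\hat m-m(0)|\le\eta/2$. There, by (10),
$$|\hat f(0)-f(0)|\lesssim|D-\theta|+h^s+|\hat S(0)-S(0)|+|\hat m-m(0)|.$$
The complementary event has probability at most a constant times $n^{-1}+\mathbb E(\hat m-m(0))^2$, and the loss is bounded. Lemma 3.2 now proves (11).

For (12), put
$$\Gamma_{ij}=\int K^{[i+j]}(x)f(-bx)\,dx,\qquad\gamma_i=\int K^{[i]}(x)(mf)(-bx)\,dx.$$
Since $f\ge\eta/2$ on $[-b,0]$, the least eigenvalue of $\Gamma$ is at least a constant $\lambda_0>0$. Expanding $m$ alone gives $\gamma=\Gamma\tau+O(b^r)$, where $\tau_j=(-b)^jm^{(j)}(0)/j!$. On $\Omega\cap\{\|\hat\Gamma-\Gamma\|\le\lambda_0/2\}$,
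$$|\hat m_b-m(0)|\lesssim\|\hat\gamma-\hat\Gamma\tau\|\lesssim\|\hat\gamma-\gamma\|+\|\hat\Gamma-\Gamma\|+b^r.$$
By Lemma 3.2(a) and (c), the complementary event has probability $O(1/(nb^{2\beta+1}))$. Another application of (c) proves (12). ∎

**Remark** Take $h=n^{-1/(2s+(2\beta-1)_+)}$. Then (11) gives the rate $\rho_n$ whenever $m(z)$ is known or is estimated with mean squared error $O(1/n)$. The latter holds for $\hat m_b$, with $b$ small and fixed, if $m$ is an unknown polynomial of degree less than $\lceil r\rceil$ on $[z-b,z]$, because the term $b^r$ then vanishes.

For $\beta>1/2$ we also obtain a normal limit. Its standard deviation is smaller than the one in [13] by a factor of order $h$.

**Corollary 3.1** *Let Assumptions 3.1(i) and 3.2 hold with $\beta>1/2$, let $t^\beta\varphi(t)\to c$ as $t\to\infty$, and fix $P\in\mathcal P$. Suppose that $nh\to\infty$, $nh^{2\beta-1}\to\infty$, $nh^{2s+2\beta-1}\to0$ and $\hat m-m(z)=o_P((nh^{2\beta-1})^{-1/2})$. Then*

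$$\sqrt{nh^{2\beta-1}}\,\big(\hat f(z)-f(z)\big)\xrightarrow{d}N\Big(0,\frac{\sigma_1^2+\sigma_2^2}{(S(z)-m(z))^2}\Big),$$

*where, with $\kappa(x)=\pi^{-1}\operatorname{Re}\int_0^\infty c^{-1}e^{-itx}t^\beta\varphi_K(t)\,dt$,*

$$\sigma_1^2=\frac{g(z)^2u(z)}{S(z)}\int_0^\infty x^2\kappa(x)^2dx,\qquad\sigma_2^2=\frac{g(z)u(z)^2}{P(X\ge z)}\int_0^\infty\Big(\int_x^\infty\kappa\Big)^2dx.$$

*Proof of Corollary 3.1* Dominated convergence in (6) gives $h^{\beta+1}k_h(-hx)\to\kappa(x)$. Lemma 3.1 then gives $h^\beta q(-hx)\to u(0)\int_x^\infty\kappa$. Rescale by $h$ in
$$\mathbb E\xi_j^2=\int_{-\infty}^0k_h^2\,(S-S(0))^2\,\frac uS\,dx-\theta^2$$
and in the formula for $\mathbb E\zeta_j^2$. The region $x<-x_0$ contributes $O(1)$. On the rest, the rescaled integrands are dominated by a multiple of $\langle x\rangle^{-2\beta}$. Thus $h^{2\beta-1}\mathbb E\xi_j^2\to\sigma_1^2$ and $h^{2\beta-1}\mathbb E\zeta_j^2\to\sigma_2^2$.

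The variable $\xi_j+\theta$ vanishes unless $\delta_j=1$. In that case $|\zeta_j|\lesssim\int_{-\infty}^0|q|\,d\Lambda=o(h^{1/2-\beta})$, by (13) and (15). Hence $h^{2\beta-1}\mathbb E\xi_j\zeta_j\to0$.

Finally, $|\xi_j|+|\zeta_j|\lesssim h^{-\beta}=o(\sqrt{nh^{1-2\beta}})$, so Lindeberg's condition holds. The result follows from Lemma 3.2(a) and (b), (17) and Slutsky's theorem. The truncation is inactive with probability tending to one, since $0<f(0)<2L$. ∎

The next theorem shows that no further improvement of the rate is possible. It also compares the censored experiment with the uncensored ones on the same class.

**Theorem 3.2** *Let Assumption 3.1(i) hold and let $r\ge s\ge1$. There are $L_0,\eta_0>0$ such that the following hold for $L\ge L_0$ and $0<\eta\le\eta_0$.*

(a) *For the censored data $(W_j,\delta_j)$,*
$$R_n^m(\mathcal P)\asymp\rho_n,\qquad R_n(\mathcal P)\asymp\rho_n+n^{-r/(2r+2\beta+1)}.$$
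*The lower bounds remain valid if all the pairs $(X_j,C_j)$ are observed.*

(b) *If the data are $(X_j,\delta_j)$ instead, both risks have order $n^{-s/(2s+2\beta+1)}$. If the data are $(Z_j,E_j,\delta_j)$, both have order $n^{-s/(2s+1)}$.*

(c) *If $f_E$ is symmetric, then for the censored data*
$$R_n^m(\mathcal P^\circ)\asymp R_n(\mathcal P^\circ)\asymp n^{-s/(2s+2\beta+1)}.$$

We use the two-point method around a density with polynomial tails, as in Fan [5]. The additional difficulty is that changing $f$ changes $S$ through (5), and $S$ must remain monotone on the whole line. The next two lemmas handle this. They need only that $E$ has a density and all moments.

The function $\omega(x)=2(x-\sin x)/(\pi x^3)$ is the density with characteristic function $(1-|t|)_+^2$, and $\omega\asymp\langle x\rangle^{-2}$. Put $\mu(x)=\int_x^\infty\omega$. For $a\ge4$, let

$$f_0(y)=\frac a{\pi(a^2+y^2)},\qquad m_0(y)=\mu(y/a)\quad\text{or}\quad m_0(y)=\tfrac12(\mu+\mu^2)(y/a).\tag{18}$$

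Set $u_0=f_0*f_E$ and $S_0=((m_0f_0)*f_E)/u_0$.

**Lemma 3.3** *For a sufficiently large fixed $a$ and either choice in (18), $S_0$ is a survival function, and*
$$u_0\asymp-S_0'\asymp\langle x\rangle^{-2},\qquad|u_0'|\le u_0.$$
*At least one choice gives $S_0(0)\ne m_0(0)$. If $f_E$ is symmetric, the first choice gives $S_0(0)=m_0(0)$.*

*Proof of Lemma 3.3* In this proof, constants are independent of $a$. We have $-m_0'\asymp f_0$, $|f_0'|\le f_0/a$, and
$$\frac1{2(1+e^2)}\le\frac{f_0(x-e)}{f_0(x)}\le2(1+e^2)\qquad(x,e\in\mathbb R).$$
It follows that $u_0\asymp f_0$, $|u_0'|\le u_0/a$ and $|m_0(x-e)-m_0(x)|\lesssim\langle e\rangle^3f_0(x)$. Consequently $|S_0-m_0|\lesssim f_0$, so $S_0(-\infty)=1$ and $S_0(\infty)=0$. Differentiation gives
$$u_0(x)S_0'(x)=\mathbb E\big[(m_0'f_0)(x-E)\big]+\mathbb E\big[(m_0(x-E)-S_0(x))f_0'(x-E)\big].$$
The first term is negative and of order $f_0(x)^2$. The second is $O(f_0(x)^2/a)$. Hence $-S_0'\asymp f_0$ for large $a$.

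Let $Z^*$ have density $f_0(y)f_E(-y)/u_0(0)$, so that $S_0(0)=\mathbb E\,m_0(Z^*)$. If both choices gave $S_0(0)=m_0(0)$, then $\mu(Z^*/a)$ would have mean $1/2$ and second moment $1/4$. It would be constant, which is impossible because $\mu$ is strictly decreasing. If $f_E$ is symmetric, so is $Z^*$, and the first choice gives $S_0(0)=1/2=m_0(0)$. ∎

Fix such an $a$, and let $P_0$ be the law that Proposition 2.1 associates with $(f_0,m_0,S_0)$. For real Schwartz functions $\Delta,\Xi$ with $\int\Delta=0$, define $f_1$ and $m_1$ by

$$f_1=f_0+\Delta,\qquad m_1f_1=m_0f_0+S_0(0)\Delta+\Xi.\tag{19}$$

Put $d=\Delta*f_E$, $\tilde d=\Xi*f_E$ and
$$\Theta(x)=|d(x)|+|xd'(x)|+|\tilde d(x)|+|\tilde d'(x)|.$$

**Lemma 3.4** *Suppose that $f_1>0$, that $0\le m_1\le1$, and that $\sup_x\langle x\rangle^4(\Theta+|d'|)$ is smaller than a sufficiently small constant. Then $(f_1,m_1)$ arises from a law $P_1$ satisfying (2) and (3), with continuous censoring distribution. The $\chi^2$ divergence of the law of $(X,C)$ under $P_1$ from its law under $P_0$ satisfies*

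$$\chi^2\lesssim\int\langle x\rangle^6\Theta(x)^2dx.\tag{20}$$

*Proof of Lemma 3.4* Equation (5) prescribes
$$S_1=S_0+\frac{\tilde d+(S_0(0)-S_0)d}{u_0+d}.$$
The denominator has order $\langle x\rangle^{-2}$ and its derivative is $O(\langle x\rangle^{-2})$. Since $|S_0(0)-S_0(x)|\lesssim|x|\wedge1$, the numerator and its derivative are $O(\Theta)$. Therefore
$$|S_1-S_0|+|S_1'-S_0'|\lesssim\langle x\rangle^2\Theta.$$
By the smallness condition and Lemma 3.3, $S_1'<0$ and $S_1$ has the same limits as $S_0$. Proposition 2.1 supplies $P_1$.

The divergences for $X$ and for $C$ are $\int d^2/u_0$ and $\int(S_1'-S_0')^2/|S_0'|$. Each is at most a constant times the right side of (20), which is itself bounded. By (2), $1+\chi^2$ is the product of the corresponding marginal quantities, and (20) follows. ∎

*Proof of Theorem 3.2*

*Upper bounds.* For (a), apply Theorem 3.1 with $h$ as in the Remark and $b=n^{-1/(2r+2\beta+1)}$. For (b), use $n^{-1}\sum_jk_h(X_j)$ and $n^{-1}\sum_jK_h(-Z_j)$. Their bias is $O(h^s)$, and their variances are $O(1/(nh^{2\beta+1}))$ and $O(1/(nh))$. For (c), truncate $A_h(K)$ to $[0,L]$ and apply Lemma 3.2(a) and (c).

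*Preparation for the lower bounds.* Choose $m_0$ with $S_0(0)\ne m_0(0)$ for (a) and (b), and take the first choice in (18) for (c). Choose $L_0$ and $\eta_0$ so that $P_0$ satisfies the relevant inequalities in (9) and (10) strictly.

By Le Cam's method [12, Theorem 2.2], the risk is at least a constant times $|\Delta(0)|$ provided that $P_1$ belongs to the class and the $\chi^2$ divergence for one observation is $O(1/n)$. If $m_1=m_0$, this bound applies to $R_n^m$ as well.

Below, $\varepsilon>0$ is a small constant. Every perturbation will satisfy
$$\|\Delta\|_{(s)}+\|m_1-m_0\|_{(r)}\lesssim\varepsilon,\qquad\sup_x\langle x\rangle^2(|\Delta|+|\Xi|)\to0.$$
Hence, for large $n$, $f_1>0$ and the strict inequalities persist.

Fix a real even Schwartz function $\psi$ with $\psi(0)=1$ and Fourier transform supported in $\{1\le|t|\le2\}$. Let $\Psi$ range over a bounded set of Schwartz functions with Fourier transforms supported in $\{1/2\le|t|\le3\}$. On this set of frequencies, each derivative of $t\mapsto h^{-\beta}\varphi(t/h)$ is bounded uniformly in $h\le1$. Fourier inversion and integration by parts give

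$$\big|\big(\Psi(\cdot/h)*f_E\big)^{(j)}(x)\big|\lesssim h^{\beta-j}\langle x/h\rangle^{-6},\qquad j=0,1.\tag{21}$$

This applies to $\psi$ and to $\Psi_h(x)=(m_0(hx)-S_0(0))\psi(x)$. Indeed, all derivatives of $m_0$ are bounded, and multiplication by $m_0(h\,\cdot)$ enlarges a Fourier support by at most $2h/a\le1/2$.

*The bound $\rho_n$.* Take

$$\Delta=\alpha\psi(\cdot/h),\qquad\Xi=(m_0-S_0(0))\Delta,\qquad0<\alpha\le\varepsilon h^s.\tag{22}$$

Then $m_1=m_0$, and (21) gives $\Theta+|d'|\lesssim\alpha h^{\beta-1}\langle x/h\rangle^{-5}$. Since $s\ge1$, Lemma 3.4 applies and yields $\chi^2\lesssim\alpha^2h^{2\beta-1}$. For $\beta>1/2$, take $h=n^{-1/(2s+2\beta-1)}$ and $\alpha=\varepsilon h^s$. For $\beta<1/2$, take $h=1$ and $\alpha=\varepsilon n^{-1/2}$. In both cases $\chi^2\lesssim1/n$ and $\Delta(0)=\varepsilon\rho_n$.

For $\beta=1/2$, keep $\Xi=(m_0-S_0(0))\Delta$, but let
$$\Delta(x)=\alpha\sum_{i=1}^N\psi(2^ix),\qquad N=\Big\lfloor\frac{\log_2n}{4s}\Big\rfloor,\qquad\alpha=(nN)^{-1/2}.$$
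Then $\|\Delta\|_{(s)}\lesssim\alpha2^{Ns}\to0$, and
$$\Theta+|d'|\lesssim\alpha\sum_{i=1}^N2^{i/2}\langle2^ix\rangle^{-5}\lesssim\alpha\,(2^{-N}+|x|)^{-1/2}\langle x\rangle^{-4}.$$
As $\alpha2^{N/2}\to0$, Lemma 3.4 applies and gives $\chi^2\lesssim\alpha^2N=1/n$. The separation is $\Delta(0)=\alpha N\asymp\rho_n$.

*The cost of an unknown $m$.* Take $\Delta=\varepsilon h^r\psi(\cdot/h)$ and $\Xi=0$, with $h=n^{-1/(2r+2\beta+1)}$. With $w=\Delta/f_0$, (19) becomes
$$m_1=m_0+(S_0(0)-m_0)\frac w{1+w}.$$
Since $1/f_0$ is a polynomial, $\|w\|_{(r)}\lesssim\varepsilon$ and $|w|\lesssim h^r\langle x\rangle^{-1}$. The Hölder space is an algebra, so $\|m_1-m_0\|_{(r)}\lesssim\varepsilon$. Also $\min(m_0,1-m_0)\gtrsim\langle x\rangle^{-1}$, so $0\le m_1\le1$ for large $n$.

Now $\tilde d=0$, and (21) gives
$$\Theta\lesssim h^{r+\beta}\langle x/h\rangle^{-5},\qquad|d'|\lesssim h^{r+\beta-1}\langle x/h\rangle^{-6}.$$
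Lemma 3.4 yields $\chi^2\lesssim h^{2r+2\beta+1}=1/n$, and $\Delta(0)=\varepsilon h^r$. Because $(W,\delta)$ is a function of $(X,C)$, this completes (a).

*The uncensored experiments.* Use (22) with $\alpha=\varepsilon h^s$. Under $P_0$, the two subdensities of $(X,\delta)$ are $S_0u_0$ and $(1-S_0)u_0$, and both are $\gtrsim\langle x\rangle^{-3}$. Under $P_1$, each changes by at most $|d|+|\tilde d|$. By (21), the divergence for $(X,\delta)$ is $O(h^{2s+2\beta+1})$. The divergence for $(Z,E,\delta)$ is $\int\Delta^2/f_0=O(h^{2s+1})$. Taking $h=n^{-1/(2s+2\beta+1)}$ and $h=n^{-1/(2s+1)}$, respectively, proves (b).

*The case $S_0(0)=m_0(0)$.* Again use (22) with $\alpha=\varepsilon h^s$. Now the functions $\Psi_h/h$ form a bounded set in the Schwartz space, so the bounds on $\tilde d$ and $\tilde d'$ gain a factor $h$. Thus $\Theta\lesssim h^{s+\beta}\langle x/h\rangle^{-5}$ and $\chi^2\lesssim h^{2s+2\beta+1}$. Taking $h=n^{-1/(2s+2\beta+1)}$ proves (c). ∎

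**Remark** Part (a) also holds for $m(z)f(z)$, the centering used in [13]. The estimator $\hat m\hat f(z)$ gives the upper bounds. In the lower bounds, the separation is multiplied by the positive constant $m_0(0)$ or $S_0(0)$.

### 3.2 Case II: Supersmooth Errors

Saving a power of $h$ in the variance does not change a logarithmic rate. The next theorem shows that no other use of the censoring times changes it either.

**Theorem 3.3** *Let Assumption 3.1(ii) hold and let $r\ge s\ge1$. For all sufficiently large $L$ and sufficiently small $\eta$,*
$$R_n(\mathcal P)\ge R_n^m(\mathcal P)\asymp(\log n)^{-s/\beta}.$$

*Proof of Theorem 3.3* Choose $m_0$ with $S_0(0)\ne m_0(0)$. Use (22) with $\alpha=\varepsilon h^s$, where $\gamma_2(2h)^{-\beta}=\log n$.

For $j=0,1$, Fourier inversion bounds the left side of (21) by $O(1/(nh))$. The inequality $\langle x-e\rangle^{-12}\le\langle x\rangle^{-12}\langle e\rangle^{12}$ bounds it by $O(h^{-1}\langle x\rangle^{-12})$. Taking the geometric mean and using $\alpha\le\varepsilon h$, we get
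$$\Theta+|d'|\lesssim n^{-1/2}\langle x\rangle^{-5}.$$
Lemma 3.4 gives $\chi^2\lesssim1/n$, while $\Delta(0)\asymp(\log n)^{-s/\beta}$. The lower bound follows as before.

For the upper bound, take $\varphi_K$ smooth, even, supported in $[-1,1]$ and equal to one near zero. The estimator $B_h(K)/m(0)$ has bias $O(h^s)$ and variance $O(n^{-1}h^{-2}e^{2\gamma_1h^{-\beta}})$. Choose $h=(4\gamma_1/\log n)^{1/\beta}$. ∎

## 4 Examples

**Example 1** (Gamma lifetimes and errors) Let $Z$ and $E$ be independent Gamma variables with a common scale and shapes $\nu\ge s+1$ and $\beta$. Let $C_0>0$ be independent of both. We regard $C_0$ as the true censoring time and suppose that it is stretched by the same factor as the lifetime, so that $C=C_0X/Z$.

The Beta variable $Z/X$ is independent of $X$, so (2) holds. Also $\delta=I(Z\le C_0)$, so (3) holds. Here $m$ is the survival function of $C_0$. It is known if the true follow-up times are set by design, and it has smoothness $r=s+1$ if the density of $C_0$ is as smooth as $f$.

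If $m$ is strictly decreasing on $(0,\infty)$, then
$$S(z)=\mathbb E\,m(zZ/X)>m(z)\qquad\text{for every }z>0.$$
When also $\|m\|_{(r)}<\infty$, this law belongs to $\mathcal P$ for suitable $L$ and $\eta$.

**Example 2** (Densities of smoothness $s=2$) Table 1 lists the exponent $\vartheta$ in the minimax rate $n^{-\vartheta}$ over $\mathcal P$, as given by Theorem 3.2.

**Table 1** Minimax exponents for $s=2$

| Error | Sample of $Z$ | Sample of $X$ | Censored, $m$ unknown, $r=3$ | Censored, $m$ known |
|---|---|---|---|---|
| Gamma, $\beta=1/4$ | 2/5 | 4/11 | 2/5 | 1/2 |
| Gamma, $\beta=3/4$ | 2/5 | 4/13 | 6/17 | 4/9 |
| Exponential, $\beta=1$ | 2/5 | 2/7 | 1/3 | 2/5 |
| Laplace, $\beta=2$ | 2/5 | 2/9 | 3/11 | 2/7 |

More generally, on $\mathcal P$ an unknown $m$ costs nothing in rate when $\beta>1/2$ and $r\ge s(2\beta+1)/(2\beta-1)$. With $m$ unknown, the censored and contaminated sample gives a faster rate than a sample of $Z$ exactly when $\beta<1$ and $r>s(2\beta+1)$.
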